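# Almost everywhere unique solvability and strict feasibility of affine variational inequalities on line-free polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the variational inequality defined by an affine mapping $x\mapsto Mx+q$ on a polyhedron $K\subseteq\mathbb R^n$ that contains no line. No monotonicity is assumed. We prove that if the problem has exactly one solution for a dense set of feasible $q$, then, for every $q$, its solution set is nonempty and bounded if and only if it is strictly feasible. Moreover, the determinant of $M$ on every face of $K$ is then nonnegative. Conversely, these two conclusions imply unique solvability for almost every feasible $q$. This extends the recently proved conjecture of Stone from the orthant to all line-free polyhedra, and gives an almost everywhere version of Robinson's homeomorphism theorem on such sets. Examples show that the result fails for polyhedra with lines, for the Lorentz cone, and for polynomial mappings.

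## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a nonempty polyhedron and $M$ a real $n\times n$ matrix. For $q\in\mathbb R^n$, the problem $VIP(q)$ asks for $x\in K$ such that
$$\langle Mx+q,\,y-x\rangle\ge0\quad\text{for all }y\in K.$$
Its solution set is denoted by $SOL(q)$. Put $B=-\operatorname{barr}(K)$, the cone of vectors $w$ for which $\langle w,\cdot\rangle$ is bounded below on $K$. Except in the closing examples, we assume that $\operatorname{int}B\neq\emptyset$, which means that $K$ contains no line. The problem is *feasible* if $Mx+q\in B$ for some $x\in K$, and *strictly feasible* if $Mx+q\in\operatorname{int}B$ for some $x\in K$. We study the equivalence
$$SOL(q)\text{ is nonempty and bounded}\iff VIP(q)\text{ is strictly feasible}.\tag{1}$$

This equivalence has usually been derived from some form of monotonicity, and then it holds for nonlinear mappings too. McLinden [8] treated maximal monotone operators, Zhao and Li [12] treated $P_*$-mappings on the orthant, and Facchinei and Pang [5, Theorem 2.4.4] treated pseudo-monotone mappings on cones. He [6] considered stably pseudo-monotone mappings in reflexive spaces. Liu [7], whose paper is our starting point, used degree theory to prove the equivalence for pseudo-monotone compact fields in Hilbert spaces.

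For $P_0$-mappings on a box, studied by Ravindran and Gowda [10], only the implication from left to right holds in general, although [7] quotes an equivalence. Indeed, $F(x)=(x_2-1,\,1)$ on $\mathbb R^2_+$ gives a strictly feasible problem with no solution. One would therefore like to know what makes (1) true when monotonicity is absent.

We show that, for affine problems on line-free polyhedra, unique solvability for almost all feasible data is enough. For a face $G$ of $K$, let $M_G$ be the compression of $M$ to the subspace parallel to $G$. Theorem 3.1 states:

> $VIP(q)$ has exactly one solution for almost every feasible $q$ if and only if (1) holds for every $q$ and $\det M_G\ge0$ for every face $G$.

Two other lines of work are closely related. First, Robinson [11] proved that $VIP(q)$ has exactly one solution for *every* $q$ if and only if all $\det M_G$ have the same nonzero sign. Corollary 3.1 is the almost everywhere counterpart, in which determinants may vanish.

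Second, on $K=\mathbb R^n_+$, Stone conjectured that every fully semimonotone matrix for which feasibility implies solvability is a $P_0$-matrix; see [4], and [9, 3] for partial results. The conjecture was recently proved in [13]. Earlier, Aganagić and Cottle [1, 2] had characterized the $P_0$-matrices for which all problems, or all feasible problems, are solvable. Theorem 3.1 contains Stone's conjecture, and we make no claim of novelty for that case. The general case does not follow by introducing multipliers, since the hypothesis would then concern only a slice of the right-hand sides of the enlarged problem.

Our argument for the signs of the determinants has the same outline as [13]: strongly degenerate cells of codimension one lie on the boundary of the feasible data, and degree theory is applied in the interior. However, a general polyhedron admits neither principal pivot transforms nor coordinatewise comparison of solutions. We replace these tools by sliding solutions along a left null vector of a singular face until they reach a smaller face. The absence of lines guarantees that the slide stops. A second sliding argument treats cells of higher codimension, and so gives (1) for every $q$.

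Our result is finite-dimensional and affine, so it does not contain the nonlinear theorems quoted above.

## 2. Preliminaries

Write $K=\{x:\langle\nu_i,x\rangle\ge b_i,\ i=1,\dots,m\}$. The symbols ri, aff and bd denote relative interior, affine hull and boundary, and $G_\infty$ is the recession cone of $G$. The cone $B$ is dual to $K_\infty$. The feasible vectors $q$ form the polyhedron
$$Q=B-MK,$$
and the strictly feasible ones form $\operatorname{int}B-MK=\operatorname{int}Q$.

Faces are nonempty. For a face $G$, let $V_G$ be the subspace parallel to $G$, and let $N_G$ be the cone generated by the $\nu_i$ that are active on $G$. The cone $N_G$ spans $V_G^\perp$, and its faces are the $N_{G'}$ with $G'\supseteq G$. For $x\in K$, let $K_x$ be the face with $x\in\operatorname{ri}K_x$. For $w\in B$, let $K^w$ be the face on which $\langle w,\cdot\rangle$ is minimal, so that $w\in\operatorname{ri}N_{K^w}$. Put
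$$\Gamma=\{(x,w):w\in B,\ x\in K^w\},\qquad \pi(x,w)=w-Mx,\qquad \Gamma_q=\Gamma\cap\pi^{-1}(q).$$
Then $x\mapsto(x,Mx+q)$ identifies $SOL(q)$ with $\Gamma_q$.

A *piece* is a set $G\times N_{G'}$ with $G\subseteq G'$. The pieces cover $\Gamma$, and a nonempty intersection of pieces is a piece. A point $(x,w)\in\Gamma$ lies in the relative interior of its smallest piece $K_x\times N_{K^w}$. The *cell* of $G$ is $T_G=G\times N_G$, and we write $C_G=\pi(T_G)$. Thus $(x,w)\in T_G$ if and only if $K_x\subseteq G\subseteq K^w$.

Let $M_G:V_G\to V_G$ be $M$ followed by the orthogonal projection onto $V_G$, with $\det M_G=1$ for a vertex. Put
$$L_G=\ker M_G^{T},\qquad c(G)=\dim L_G=\dim\ker M_G.$$
The subspace parallel to $C_G$ is
$$V_G^\perp+MV_G=L_G^\perp,\tag{2}$$
so $C_G$ has codimension $c(G)$. We call $G$ and $T_G$ *regular* if $c(G)=0$; in that case $\pi$ is injective on $T_G$. We call $q$ *generic* if it lies in no image of a piece of which the image has dimension less than $n$. Almost every $q$ is generic, and then each point of $\Gamma_q$ lies in the relative interior of a regular cell.

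A face $G$ is *strongly degenerate with direction $d$* if
$$0\ne d\in G_\infty,\qquad Md\in N_G.$$
In this case $d\in\ker M_G$, and $(d,Md)$ is a recession direction of $T_G$ annihilated by $\pi$. Every face $D\subseteq G$ with $d\in D_\infty$ is strongly degenerate with the same direction. The fibre $\Gamma_q$ is unbounded exactly when $q$ belongs to
$$W=\bigcup\{C_G:G\text{ strongly degenerate}\}.$$

If $-h\notin K_\infty$, define
$$\tau_h(x)=\max\{t\ge0:x-th\in K\}.$$
This function is finite, continuous and piecewise affine on $K$. At $x-\tau_h(x)h$, some constraint with $\langle\nu_i,h\rangle>0$ is active. Since $K$ contains no line, every nonzero subspace contains such a vector $h$.

**Lemma 2.1.** *Let $O\subseteq\mathbb R^n$ be open, and let $U$ be open and closed in $\Gamma\cap\pi^{-1}(O)$. Let $W_U$ be the union of the $C_G$ for which $G$ is strongly degenerate and $T_G$ meets $U$. There is a locally constant function $\deg(U,\cdot)$ on $O\setminus W_U$ such that, for generic $q\in O$,*
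$$\deg(U,q)=\sum_{(x,w)\in U\cap\Gamma_q}\operatorname{sign}\det M_{K_x}.$$

*Proof.* The map $(x,w)\mapsto\zeta=x-w$ is a homeomorphism of $\Gamma$ onto $\mathbb R^n$. It transforms $-\pi$ into the normal map $M\Pi_K(\zeta)+\zeta-\Pi_K(\zeta)$, where $\Pi_K$ is the projection onto $K$. The Jacobian determinant on the cell of $G$ is $\det M_G$.

If an unbounded sequence in $T_G$ has images converging to $q$, then $q\in C_G$, and normalizing the sequence shows that $G$ is strongly degenerate. Hence $\pi|_U$ is proper over $O\setminus W_U$, and the Brouwer degree has the stated properties. ∎

**Lemma 2.2.** *If $C_G\subseteq\operatorname{bd}Q$, there is $0\ne h\in L_G\cap K_\infty$ such that $\langle h,\cdot\rangle$ attains its minimum over $Q$ at every point of $C_G$. The vector $k=-M^Th$ belongs to $N_G$, and*
$$(x,w)\in\Gamma,\quad\pi(x,w)\in C_G,\quad t\ge0\quad\Longrightarrow\quad(x,w+tk)\in\Gamma.\tag{3}$$

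*Proof.* A convex subset of $\operatorname{bd}Q$ lies in a supporting hyperplane. Let $h$ be its inner normal; then $h\in L_G$ by (2). On $K\times B$ we have
$$\langle h,w-Mx\rangle=\langle h,w\rangle+\langle k,x\rangle.$$
Boundedness below gives $h\in K_\infty$, and every minimizing pair has $x\in K^k$. This gives $k\in N_G$ and (3). ∎

**Lemma 2.3.** *For faces $D\subseteq G$ there is a face $G'$ with*
$$D\subseteq G'\subseteq G,\qquad c(G')\le c(D),\qquad\operatorname{aff}C_G\subseteq\operatorname{aff}C_{G'}.$$
*In particular, $C_{G'}\subseteq\operatorname{bd}Q$ implies $C_G\subseteq\operatorname{bd}Q$.*

*Proof.* If $\ker M_G\subseteq V_D$, then $\ker M_G\subseteq\ker M_D$, and we take $G'=G$. Otherwise there are a facet $E\supseteq D$ of $G$ and $y\in\ker M_G\setminus V_E$. Since $V_G=V_E+\mathbb Ry$ and $My\in V_G^\perp$,
$$V_G^\perp+MV_G\subseteq V_E^\perp+MV_E.$$
The sets $C_G$ and $C_E$ intersect, so $\operatorname{aff}C_G\subseteq\operatorname{aff}C_E$. Replace $G$ by $E$ and repeat. The last assertion follows by taking a supporting hyperplane that contains $C_{G'}$. ∎

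We shall use uniqueness only in the following form:
$$\operatorname{int}C_G\cap\operatorname{int}C_{G'}=\emptyset\quad\text{for distinct regular faces }G,G'.\tag{4}$$

**Lemma 2.4.** *Assume (4). Let $G_0$ be regular, $x^0\in\operatorname{ri}G_0$ and $w\in\operatorname{ri}N_{G_0}$. Then there is no face $G\supsetneq G_0$ whose tangent cone at $x^0$ contains a vector $y$ with $w+My\in V_G^\perp$.*

*Proof.* Suppose that $G$ is a minimal such face. No such $y$ lies in $V_{G_0}$. Otherwise $M_{G_0}y=0$, so $y=0$ and $w\perp V_G$, which is impossible because $K^w=G_0$. By minimality, every such $y$ therefore lies in the relative interior of the tangent cone.

If $0\ne d\in\ker M_G$, then $d\notin V_{G_0}$ because $G_0$ is regular. The lineality space of the tangent cone is $V_{G_0}$, so some $y+td$ lies on its relative boundary. This vector also satisfies the condition, a contradiction. Thus $G$ is regular.

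Take $u\in\operatorname{ri}N_G$. For small $\varepsilon>0$, the points
$$(x^0+\varepsilon y,\ u+\varepsilon(w+My))\in\operatorname{ri}T_G,\qquad(x^0,\ u+\varepsilon w)\in\operatorname{ri}T_{G_0}$$
have the same image under $\pi$. This contradicts (4). ∎

**Lemma 2.5.** *If $\det M_G\ge0$ for every face $G$, then $\deg(\Gamma,q)=1$ for some $q\in\operatorname{int}Q\setminus W$.*

*Proof.* We first show that no face $G$ has a vector $y$ with
$$0\ne y\in G_\infty,\qquad\langle My,y'\rangle<0\quad\text{for all }y'\in G_\infty\setminus\{0\}.\tag{5}$$
Suppose that $G$ is a minimal such face, and translate it into $V_G$. Let $B_G$ be the dual cone of $G_\infty$ in $V_G$, and put
$$A=\{y\in V_G:-M_Gy\in\operatorname{int}B_G\}.$$
The convex set $A$ meets $G_\infty$. By minimality it meets the recession cone of no facet of $G$, so it misses the boundary of $G_\infty$ in $V_G$. Hence $A\subseteq G_\infty$. Since $G_\infty$ contains no line, $M_G$ is invertible, and $B_G\subseteq-M_GG_\infty$.

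Consider the problem defined by $M_G$ on $G\subseteq V_G$. Its feasible vectors lie in $-M_GG\ne V_G$. It has no strongly degenerate face, because $M_Gd\in B_G$ forces $-d\in G_\infty$. Its degree is therefore identically zero. But the degree is positive at a generic point in the image of a vertex cell. This excludes (5).

Now take a vertex $v$ of $K$ and $w\in\operatorname{int}N_{\{v\}}$. If $tw-Mv\in C_G$ for arbitrarily large $t$, then $w=u-My$ with $u\in N_G$ and $y\in G_\infty$. A nonzero $y$ would satisfy (5), so $y=0$ and $G=\{v\}$. Thus $q=tw-Mv$ has the required property for large $t$. ∎

Finally, we need a way to follow a portion of a fibre, possibly a portion near infinity, when $q$ is perturbed. Fix $p\in\operatorname{int}B$. The sets $\{x\in K:\langle p,x\rangle\le r\}$ are compact. For $r\in[-\infty,\infty)$ put
$$\Gamma^r=\{(x,w)\in\Gamma:\langle p,x\rangle>r\}.$$
A *part of level $r$ over $q$* is a nonempty open and closed subset $Y$ of $\Gamma_q\cap\Gamma^r$. Raising its level to $r'$ means replacing $Y$ by $Y\cap\Gamma^{r'}$.

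**Lemma 2.6.** *Let $Y$ be a part of level $r$ over $q$, where $r=-\infty$ or $Y$ is unbounded. After raising the level if it is finite, there are an open ball $O$ about $q$ and an open and closed subset $U$ of $\Gamma^r\cap\pi^{-1}(O)$ such that $U\cap\Gamma_q=Y$ and every piece meeting $U$ meets $Y$. If $r$ is finite, no regular cell meets $U$, and every nonempty set $U\cap\Gamma_{\tilde q}$ is unbounded.*

*Proof.* Choose $O$ to miss the image of every piece that does not meet $\Gamma_q$. A piece with no nonzero recession direction in $\ker\pi$ is bounded over $O$. If $r$ is finite, raise it until all such pieces miss $\Gamma^r\cap\pi^{-1}(O)$.

Every piece meeting $\Gamma^r\cap\pi^{-1}(O)$ now meets $\Gamma_q\cap\Gamma^r$ in a nonempty convex set. That set is either contained in $Y$ or disjoint from $Y$. Pieces of these two kinds cannot intersect within $\Gamma^r\cap\pi^{-1}(O)$, since their intersection would again be a piece. Let $U$ be the trace on $\Gamma^r\cap\pi^{-1}(O)$ of the union of the pieces of the first kind. ∎

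## 3. Main Results

**Theorem 3.1.** *Let $K\subseteq\mathbb R^n$ be a nonempty polyhedron with $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$, and let $M$ be a real $n\times n$ matrix. The following are equivalent.*

*(a) $VIP(q)$ has exactly one solution for all $q$ in a dense subset of $Q$.*

*(b) $VIP(q)$ has exactly one solution for almost every $q\in Q$.*

*(c) $\det M_G\ge0$ for every face $G$ of $K$, and, for every $q\in\mathbb R^n$, the set $SOL(q)$ is nonempty and bounded if and only if $VIP(q)$ is strictly feasible.*

*Under these conditions, $SOL(q)$ is connected for every strictly feasible $q$.*

The proof rests on two propositions. The first treats codimension one.

**Proposition 3.1.** *Assume (4) and $\pi(\Gamma)=Q$. If $G$ is strongly degenerate and $c(G)=1$, then $C_G\subseteq\operatorname{bd}Q$.*

*Proof.* Let $d$ be a direction of $G$, and put $e=Md$ and $\delta=(d,e)$. Choose $h$ spanning $L_G$ with $-h\notin K_\infty$. Then $H=\operatorname{aff}C_G$ is a hyperplane with normal $h$. By induction on $\dim G$, we prove the proposition together with the following assertion.

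$(*)$ *There are a face $G_1\subseteq G$ with $d\in(G_1)_\infty$, a regular facet $G_0$ of $G_1$, and $g\in(G_0)_\infty$ with this property: for almost every $z\in G_0\times N_G$ and all sufficiently large $s$, the point $z_s=z+s(g,e)$ satisfies*
$$\Gamma_{\pi(z_s)}=z_s+\mathbb R_+\delta.$$

Here the measure is Lebesgue measure on the affine hull of $G_0\times N_G$. The regularity of $G_0$ implies $d\notin V_{G_0}$ and $c(G_1)=1$.

*Step 1: proof of $(*)$ when $d-th\in G_\infty$ for some $t>0$.* The largest such $t$ is finite. Rescale $h$ so that it equals $1$, and put $g=d-h$ and $G_1=G$. Some facet $G_0$ of $G$ has an inner normal $\nu$ with
$$\langle\nu,g\rangle=0,\qquad\langle\nu,d\rangle=\langle\nu,h\rangle>0.$$
Thus $g\in(G_0)_\infty$. The subspace parallel to $C_{G_0}$ contains both $V_G^\perp+MV_{G_0}=h^\perp$ and $\nu$, so $G_0$ is regular. The set $\pi(G_0\times N_G)$ is a facet of $C_{G_0}$ contained in $H$, and $C_{G_0}$ lies on the side of $H$ toward which $h$ points.

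Let $Z$ be the union of the sets $H\cap\operatorname{aff}\pi(P)$ over the pieces $P$ with $H\not\subseteq\operatorname{aff}\pi(P)$. It is a finite union of proper affine subspaces of $H$. Almost every $z\in G_0\times N_G$ is relatively interior and has $\pi(z)\notin Z$. Fix such a $z$. Since $\pi(z_s)=\pi(z)+sMh$, we have $\pi(z_s)\notin Z$ for all $s$ beyond some $s_0\ge0$.

For $s>s_0$, the smallest piece $P$ of any point over $\pi(z_s)$ satisfies
$$\operatorname{aff}\pi(P)=H.\tag{6}$$
Otherwise $P$ would be a regular cell whose image contains the boundary point $\pi(z_s)$ of $C_{G_0}$ in its interior, contrary to (4).

Let $(x,w)\in\Gamma_{\pi(z_s)}$. By (6), $h\perp N_{K^w}$. With $t=\tau_h(x)$, it follows that $(x-th,w)\in\Gamma$, and this point lies over $\pi(z_{s+t})$. Put $E=K_{x-th}$. The cone $N_E$ contains a vector $\nu'$ with $\langle\nu',h\rangle>0$. Applying (6) at $(x-th,w)$, we see that $C_E$ contains a half-neighbourhood of $\pi(z_{s+t})$ on the same side of $H$ as $C_{G_0}$. Hence $E$ is regular, and $E=G_0$ by (4). Injectivity on $T_{G_0}$ gives $(x-th,w)=z_{s+t}$, that is, $(x,w)=z_s+t\delta$. Conversely, this ray lies in $T_G$ and in the fibre.

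*Step 2: proof of $(*)$ in the remaining case.* Now some facet $G'$ of $G$ has an inner normal $\nu$ with $\langle\nu,d\rangle=0$ and $\langle\nu,h\rangle>0$. It is strongly degenerate with direction $d$. The subspace $V_G^\perp+MV_{G'}$ of $h^\perp$ has dimension at least $n-2$, and $\nu\notin h^\perp$. So $c(G')=1$ by (2).

By induction, $C_{G'}\subseteq\operatorname{bd}Q$, and $(*)$ holds for $G'$ with some $G_0,G_1,g$. Let $h'$ and $k'$ be given by Lemma 2.2 for $G'$. We have $k'\notin V_G^\perp$. Otherwise $h'\in L_G=\mathbb Rh$, whereas $h'\in V_{G'}$ and $h\notin V_{G'}$.

Consequently $(z,t)\mapsto z+t(0,k')$ maps $(G_0\times N_G)\times\mathbb R_+$ bijectively onto a full-dimensional subset of $G_0\times N_{G'}$. By Fubini's theorem, for almost every $z\in G_0\times N_G$ there is $t\ge0$ such that $z'=z+t(0,k')$ has the property in $(*)$ for $G'$. Since $\pi(z_s)\in C_{G'}$, (3) gives
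$$\Gamma_{\pi(z_s)}+t(0,k')\subseteq\Gamma_{\pi(z'_s)}=z'_s+\mathbb R_+\delta$$
for large $s$. This proves $(*)$ for $G$, with the same $G_0,G_1,g$.

*Step 3: $C_G\subseteq\operatorname{bd}Q$.* Suppose not. By $(*)$, there is $z^0=(x^0,w^0)\in\operatorname{ri}(G_0\times N_G)$ such that the fibre over $q^0=\pi(z^0)$ is $z^0+\mathbb R_+\delta$. Only cells of faces between $G_0$ and $G$ meet this ray. Near $q^0$, the set $Q=\pi(\Gamma)$ is therefore contained in $N_{G_0}-MG$. For $w\in N_{G_0}$ and $x\in G$,
$$\langle h,w-Mx\rangle=\langle h,w\rangle+\langle h,q^0\rangle.$$
If $\langle h,\cdot\rangle$ had constant sign on $N_{G_0}$, then $H$ would support $Q$ locally, and hence globally by convexity. So there is $w\in\operatorname{ri}N_{G_0}$ with $\langle h,w\rangle=0$. By (2),
$$w+My\in V_G^\perp\quad\text{for some }y\in V_G.\tag{7}$$

Let $E$ be a facet of $G$ containing $G_1$. Lemma 2.3, applied to $G_1\subseteq E$, and the induction hypothesis give $C_E\subseteq\operatorname{bd}Q$. Take $h_E$ and $k_E$ from Lemma 2.2. If $k_E\perp V_G$, then $\langle h_E,\cdot\rangle$ is constant on $C_G$. As $C_G$ meets $C_E$, this would give $C_G\subseteq\operatorname{bd}Q$. Hence $k_E$ is an inner normal of $E$ in $G$. By (7), and since $h_E\in V_G\cap K_\infty$,
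$$\langle k_E,y\rangle=\langle h_E,w\rangle\ge0.$$
Also $\langle k_E,d\rangle=0$.

Every other facet of $G$ through $G_0$ has an inner normal whose product with $d$ is positive, because $V_{G_1}=V_{G_0}+\mathbb Rd$. Thus, for large $\lambda$, the vector $y+\lambda d$ lies in the tangent cone of $G$ at $x^0$. It still satisfies (7), contrary to Lemma 2.4. ∎

For higher codimension we introduce one more term. A part $Y$ is *thin* if, whenever $T_G$ meets $Y$ and $G$ is strongly degenerate with direction $d$, every face $D\subseteq G$ with $d\in D_\infty$ has $c(D)\ge2$.

**Proposition 3.2.** *Suppose that $\det M_G\ge0$ for every face $G$. Then every thin part of level $-\infty$ is bounded and meets a regular cell.*

*Proof.* Call a thin part *exceptional* if it has level $-\infty$ and meets no regular cell, or if it has finite level and is unbounded. It suffices to show that there is no exceptional part. Otherwise choose one, $Y$, that minimizes
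$$\operatorname{ht}(Y)=\max\{\dim K^w:(x,w)\in Y\}.$$

*Step 1: a common left kernel.* Take $U$ from Lemma 2.6. No regular cell meets $U$, and every nonempty set $U\cap\Gamma_{\tilde q}$ is exceptional. The smallest piece of any $(\tilde x,\tilde w)\in U$ meets $Y$, so $K^{\tilde w}\subseteq K^w$ for some $(x,w)\in Y$. These parts therefore have height at most $\operatorname{ht}(Y)$.

Among the cells meeting $U$, choose $T_G$ with $c(G)$ least. Since $U$ is open in $\Gamma$, the set $\pi(U\cap T_G)$ contains a relatively open subset of $\operatorname{aff}C_G$. Choose $\tilde q$ in it, outside every $\operatorname{aff}C_E$ that does not contain $\operatorname{aff}C_G$. All cells meeting $U\cap\Gamma_{\tilde q}$ then have left kernel $L_G$.

Rename this part $Y$, and denote its base point by $q$ and its level by $r$. Choose $h\in L_G$ with $-h\notin K_\infty$. We have
$$h\in L_{K_x}\cap L_{K^w}\quad\text{for all }(x,w)\in Y.\tag{8}$$
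In particular, $\langle h,w\rangle=0$ and $\tau_h(x)>0$ on $Y$, and $\langle h,Mh\rangle=0$.

*Step 2: sliding.* Choose a value $t$ of $\tau_h$ on $Y$ as follows.

1. If $r=-\infty$, take any value.
2. If $r$ is finite and $\tau_h$ is unbounded on $Y$, take a value larger than all values of $\tau_h$ on $\{x\in K:\langle p,x\rangle\le r\}$.
3. If $r$ is finite and $\tau_h$ is bounded on $Y$, take its value on a ray in $Y$ along which it is constant. Such a ray exists because $\tau_h$ is piecewise affine.

Put $q'=q+tMh$ and
$$Y'=\{(x-th,w):(x,w)\in Y,\ \tau_h(x)\ge t\}\subseteq\Gamma_{q'}.$$

Suppose that $(\tilde x,\tilde w)$ lies in a piece containing a point $(x-th,w)$ of $Y'$. Then $\tilde x\in K^w$, and $x-th$ minimizes $\langle\tilde w,\cdot\rangle$ on $K$. By (8),
$$\langle h,\pi(\tilde x,\tilde w)-q'\rangle=\langle h,\tilde w\rangle\ge0.\tag{9}$$

We claim that $Y'$ is open in $\Gamma_{q'}$. If $(\tilde x,\tilde w)\in\Gamma_{q'}$ is close to $(x-th,w)$, then (9) applies and gives $\langle h,\tilde w\rangle=0$. The normals of the constraints active at $x$ are orthogonal to $h$, and the other constraints are slack near $x$. So $\tilde x+th\in K$. Thus $(\tilde x+th,\tilde w)$ belongs to $\Gamma_q$ and is close to $(x,w)$. It therefore belongs to $Y$, which proves the claim.

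The set $Y'$ is also closed in $\Gamma_{q'}\cap\Gamma^{r-t\langle p,h\rangle}$. In case 2 it is closed in all of $\Gamma_{q'}$, since $\tau_h(x)\ge t$ forces $\langle p,x\rangle>r$. So $Y'$ is a part of level $-\infty$ in cases 1 and 2, and an unbounded part of finite level in case 3.

*Step 3: $Y'$ is exceptional.* Let $E$ be strongly degenerate with direction $d$, put $e=Md$, and suppose that $(x-th,w)\in T_E\cap Y'$. The ray from this point in direction $(d,e)$ stays in $Y'$, so $(x+d,w+e)\in Y$. The face $E'=K^{w+e}$ contains $E$. Since $N_{E'}$ is a face of $N_E$ containing $w+e$, it contains $e$. Hence $E'$ is strongly degenerate with direction $d$, and its cell meets $Y$. Thinness of $Y$ now implies thinness of $Y'$. This settles case 3.

Take $U'$ and $O'$ from Lemma 2.6 for $Y'$. In cases 1 and 2, thinness shows that $W_{U'}$ has codimension at least two. So $O'\setminus W_{U'}$ is connected. By (9), $\pi(U')$ misses an open half of $O'$, and therefore $\deg(U',\cdot)=0$. A regular cell meeting $Y'$ would give a generic point of positive degree, because no determinant is negative. Thus $Y'$ is exceptional in these cases too.

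*Step 4: lowering the height.* By the choice of $t$, there is $(x^*,w^*)\in U'\cap\Gamma_{q'}$ with $\tau_h(x^*)=0$. In case 3, take it far enough along the chosen ray. Let $\nu$ be the normal of a constraint active at $x^*$ with $\langle\nu,h\rangle>0$. For small $\varepsilon>0$ we have $(x^*,w^*+\varepsilon\nu)\in U'$, so
$$Y''=U'\cap\Gamma_{q'+\varepsilon\nu}$$
is an exceptional part.

The smallest piece of any $(\tilde x,\tilde w)\in Y''$ contains a point $(x-th,w)$ of $Y'$. Hence $K^{\tilde w}\subseteq K^w$, and (9) gives $\langle h,\tilde w\rangle=\varepsilon\langle h,\nu\rangle>0$. The vector $h$ is thus parallel to $K^w$ but not to $K^{\tilde w}$, so the inclusion is strict. Therefore $\operatorname{ht}(Y'')<\operatorname{ht}(Y)$, a contradiction. ∎

*Proof of Theorem 3.1.* Clearly (b) implies (a).

*(a) implies (c).* The set $\pi(\Gamma)$ is closed and dense in $Q$, so it equals $Q$. A failure of (4) would give an open set of vectors $q$ with two solutions. Thus Proposition 3.1 applies.

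It follows that $W\cap\operatorname{int}Q$ has codimension at least two. Hence $\operatorname{int}Q\setminus W$ is connected, and $\deg(\Gamma,\cdot)$ is constant on it. By (4), the degree at a generic point of $C_G$ is $\operatorname{sign}\det M_G$ for each regular face $G$. Taking $G$ to be a vertex shows that the constant is $1$. So all face determinants are nonnegative.

Let $q\in\operatorname{int}Q$. We claim that the nonempty fibre $\Gamma_q$ is thin. Otherwise there are a strongly degenerate face $G$ with direction $d$ and $q\in C_G$, and a face $D\subseteq G$ with $d\in D_\infty$ and $c(D)\le1$. Lemma 2.3 gives a face $G'$ between them with $c(G')\le1$. This face is strongly degenerate, so $c(G')=1$. Proposition 3.1 and Lemma 2.3 then give $C_G\subseteq\operatorname{bd}Q$, a contradiction. By Proposition 3.2, $\Gamma_q$ is bounded.

Conversely, let $\Gamma_q$ be nonempty and bounded. It has finitely many components. Each component $Y$ is a thin part, since it meets no strongly degenerate cell. By Proposition 3.2 it meets a regular cell. For $U$ and $O$ as in Lemma 2.6, we have $W_U=\emptyset$, so $\deg(U,\cdot)$ is a positive constant on $O$. Hence $O\subseteq Q$, and $q$ is strictly feasible. The degrees of the components add up to $1$, so there is only one component.

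*(c) implies (b).* By (c), $W$ does not meet $\operatorname{int}Q$. Lemmas 2.1 and 2.5 give $\deg(\Gamma,\cdot)=1$ on $\operatorname{int}Q$. At a generic $q$ every solution contributes $+1$, so there is exactly one solution. ∎

**Corollary 3.1.** *Let $K$ be a nonempty line-free polyhedron. Then $VIP(q)$ has exactly one solution for almost every $q\in\mathbb R^n$ if and only if $\det M_G\ge0$ for every face $G$ and*
$$d\in K_\infty,\quad Md\in B,\quad\langle Md,d\rangle=0\quad\Longrightarrow\quad d=0.\tag{10}$$

*Proof.* Condition (10) says that no face is strongly degenerate; for a vector violating it, use the face $K^{Md}$. If almost every problem has exactly one solution, then $Q=\mathbb R^n$, and Theorem 3.1 gives both conditions. Conversely, (10) gives $W=\emptyset$. By Lemma 2.5 the degree is $1$ everywhere, so every generic problem has exactly one solution. ∎

The next corollary identifies what is missing from the affine $P_0$ case discussed in the introduction.

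**Corollary 3.2.** *Let $K$ be a nonempty line-free polyhedron, and let $M$ be a limit of matrices whose determinants on all faces of $K$ are positive. Then (1) holds for every $q$ if and only if every strictly feasible $VIP(q)$ has a solution. In particular, this applies to $P_0$-matrices on line-free boxes.*

*Proof.* A failure of (4) persists under small changes of $M$. Robinson's theorem, stated in the introduction, therefore gives (4). So generic problems have at most one solution, and solvability on $\operatorname{int}Q$ implies condition (b) of Theorem 3.1. The converse is immediate. On a box the $M_G$ are principal submatrices, and a $P_0$-matrix $M$ is the limit of the $P$-matrices $M+\varepsilon I$. ∎

We finish by showing that none of the three structural assumptions can simply be omitted.

**Example 3.1 (a nonpolyhedral set).** Let
$$K=\Big\{x\in\mathbb R^3:x_3\ge\sqrt{x_1^2+x_2^2}\Big\},\qquad Mx=(0,0,x_1+x_3).$$
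Every $q$ is strictly feasible. Put $\rho=\sqrt{q_1^2+q_2^2}$. If $q_2\ne0$, the unique solution is
$$x=\frac{\max\{\rho-q_3,0\}}{\rho-q_1}\,(-q_1,-q_2,\rho).$$
Nevertheless, $SOL(1,0,0)=\emptyset$ and $SOL(1,0,1)=\mathbb R_+(-1,0,1)$.

**Example 3.2 (a nonlinear mapping).** On $\mathbb R^2_+$, let $F(x)=(x_1,(x_1-1)^2x_2)+q$. Every $q$ is strictly feasible, and there is exactly one solution whenever $q_1\ne-1$. The solution set is empty for $q=(-1,-1)$ and unbounded for $q=(-1,0)$.

**Example 3.3 (a polyhedral cone with lines).** When $K$ contains a line, the natural substitute for strict feasibility is $q\in\operatorname{int}Q$. Both conclusions in (c) can then fail. Define a continuous piecewise linear map $g:\mathbb R^2\to\mathbb R^2$ by
$$g(\xi)=\begin{cases}(\xi_1,\ \xi_2-|\xi_1|),&\xi_2\ge|\xi_1|,\\(-\xi_1,\ \xi_2+|\xi_1|),&\xi_2\le-|\xi_1|,\\(\xi_2\operatorname{sign}\xi_1,\ 0),&|\xi_2|\le|\xi_1|.\end{cases}$$
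Every point off the horizontal axis has exactly one preimage, while $g^{-1}(0)$ is a line. Put
$$f_3(\xi)=\kappa\big(|\xi_1|+|\xi_1+\xi_2|+|\xi_1-\xi_2|\big),\qquad f_i=g_i+f_3\quad(i=1,2),$$
where $\kappa$ is large enough that $f_1$ and $f_2$ are convex. In $\mathbb R^2\times\mathbb R^3\times\mathbb R^2$, let
$$K=\{(\xi,t,u):t\ge f(\xi)\},\qquad M(\xi,t,u)=\big(u,\ 0,\ (t_1-t_3,\ t_2-t_3)\big).$$

A vector $q=(\alpha,\beta,\gamma)$ is feasible exactly when $\beta\ge0$. For $\beta>0$, the solutions are described by
$$t=f(\xi),\qquad g(\xi)=-\gamma,\qquad-(u+\alpha)\in\partial\langle\beta,f\rangle(\xi).$$
There is exactly one solution when $\gamma$ lies on neither coordinate axis, so (b) holds. But $\gamma=0$ gives an unbounded solution set at an interior point of $Q$.

Finally, each sector $S$ on which $f_3$ is linear gives a face $G=\{(\xi,f(\xi),u):\xi\in S,\ u\in\mathbb R^2\}$. In the coordinates $(\xi,u)$, the bilinear form of $M_G$ has matrix
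$$\begin{pmatrix}0&I\\g'&0\end{pmatrix}.$$
Its determinant is $\det g'$, which equals $1$ on the two upper sectors and $-1$ on the two lower ones. Thus face determinants of both signs occur.
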